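# The Range of Linearization for Minimal Perturbations to Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a matrix $A$ of order $n$ lie at distance $\gamma>0$ from the derogatory matrices. Consider the smallest perturbation, in the Frobenius norm, that gives $A$ a prescribed list of eigenvalues. If its size is at most $\gamma^2/(200\,n^{3/2}\|A\|_2)$, then one linearization estimates it reliably, and repeated linearization computes it in polynomial time. This range is sharp in the worst case: after enlargement by a fixed power of $n$, the linearization can fail and estimating the size is NP-hard. A range of the same form is valid for square matrix polynomials.

**Key words.** backward error, linearization, prescribed eigenvalues, derogatory matrices, computational complexity

**AMS subject classifications.** 65F15, 15A18, 90C31, 68Q17

## 1. Introduction

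How large may the backward error of computed eigenvalues be before linearization ceases to measure it? Grcar [10] proved that minimal perturbations to solutions of smooth equations agree asymptotically with those for the linearized equations, provided the derivative is onto. To judge an actual computation, one must also know where the asymptotic regime ends, and whether another efficient method reaches further.

Both questions are answered here for matrix eigenvalues, in the worst case and up to powers of the order $n$. They have the same answer,
$$\tau=\gamma^2/\|A\|_2,$$
where $\gamma>0$ is the spectral norm distance from $A$ to the matrices having an eigenvalue of geometric multiplicity at least two. For backward errors below $\tau/(200n^{3/2})$, linearization is reliable, however ill conditioned or defective the eigenvalues may be. For backward errors below $n^{72}\tau$, no polynomial-time method is reliable within a factor $n$ on all inputs, unless P = NP.

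The reliability theorem is also proved for square matrix polynomials, with the corresponding definition of $\gamma$. Sharpness is proved for the standard eigenvalue problem.

## 2. Approach

### 2.1. Introduction

Let $p$ be the monic polynomial whose roots, with multiplicities, are the prescribed eigenvalues. They may be all or part of a spectrum. Two problems are treated together.

- **Standard problem.** The data space consists of the complex $n\times n$ matrices with the Frobenius norm. Here $1\le\deg p\le n$, and $F(B)=\chi_B \bmod p$, where $\chi_B(z)=\det(zI-B)$.
- **Polynomial problem.** The data space consists of the $n\times n$ matrix polynomials $B(z)=\sum_{j=0}^d z^jB_j$, with $d\ge1$ and $\|B\|^2=\sum_j\|B_j\|^2$. Here $1\le\deg p\le nd$, and $F(B)=\det B \bmod p$.

For data $A$, the backward error and its linearized estimate are
$$\mu=\min\{\|E\|:F(A+E)=0\},\qquad \mu_1=\min\{\|E\|:F(A)+DF(A)E=0\}.\tag{2.1}$$
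These are the values of problems $(P)$ and $(P_1)$ of [10], with $p$ as the parameter. A single perturbation must account for all the prescribed eigenvalues, and no eigenvectors are given.

The distance to matrices with prescribed eigenvalues has been studied mainly in the spectral norm. Malyshev's formula for a double eigenvalue [15] was extended by Lippert [14], by Kressner, Mengi, Nakić and Truhar [13], and by Karow and Mengi [12]. For general lists, these formulas require a maximization over auxiliary parameters, and they are proved under qualifications at the maximizer. Gnazzo and Robol [8] give bounds that use approximate eigenvectors. Noferini and Poloni [17] survey matrix nearness problems. The first-order theory of $\chi_B$ is found in Arnold [1] and in Edelman and Murakami [5].

For linear least squares, the Karlson–Waldén estimate is within a factor $\sqrt2$ of the backward error for all data [9]. For other equations, the usual finite bounds on linearized estimates depend on the pseudoinverse of the Jacobian matrix; see for example [4, 18]. That dependence is too costly here. If $A$ is one half of a nilpotent Jordan block, then the gradient of the constant coefficient of $\chi_A$ has norm $2^{1-n}$.

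### 2.2. Distance to the Derogatory Matrices

**Definition 2.1** (Distance to derogatory data). For a matrix $A$, and for a matrix polynomial $P$ of degree at most $d$, put
$$\gamma(A)=\min_{z\in\mathbb C}\sigma_{n-1}(zI-A),\qquad
\gamma_d(P)=\inf_{z\in\mathbb C}\frac{\sigma_{n-1}(P(z))}{w(z)},\qquad
w(z)=\Big(\sum_{j=0}^d|z|^{2j}\Big)^{1/2}.$$

By the Eckart–Young theorem, $\gamma(A)$ is the spectral norm distance from $A$ to the derogatory matrices. Since $\|P(z)\|\le w(z)\|P\|$, both functions are Lipschitz with constant 1. Also $\gamma(A)\le\|A\|_2$ and $\gamma_d(P)\le\|P\|$.

**Hypothesis 2.2.** The order is $n\ge2$, and one of the following holds.

1. The problem is standard, $\gamma=\gamma(A)>0$, and $\omega=40\,n^{3/2}\|A\|_2/\gamma^2$.
2. The problem is polynomial, $\gamma=\gamma_d(A)>0$, and $\omega=4\,n^{3/2}(d+1)\|A\|/\gamma^2$.

Sensitive eigenvalues need not make $\gamma$ small. If $A$ is any companion matrix, then $n-1$ rows of $zI-A$ form a bidiagonal matrix with entries $z$ and $-1$. Their Gram matrix has least eigenvalue
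$$1+|z|^2-2|z|\cos(\pi/n)\ge\sin^2(\pi/n).$$
Thus $\gamma\ge2/n$ and $\omega\le10\,n^{7/2}\|A\|_2$. The nilpotent Jordan block is one such matrix.

### 2.3. The Threshold

**Table 1** lists the conclusions for the standard problem. Section 3 bounds the second derivative of $F$ by the first. Section 4 deduces reliability from that bound. Sections 5 and 6, which are independent of sections 3 and 4, establish sharpness.

**Table 1.** *Three ranges for the backward error, where $\tau=\gamma^2/\|A\|_2>0$, $K\ge1$, and $a$ is a positive integer.*

| range | conclusion | proof |
|---|---|---|
| $\mu\le\tau/(200n^{3/2})$ | $\lvert\mu-\mu_1\rvert\le40n^{3/2}\mu^2/\tau$; the minimizer is unique and computable in polynomial time | Theorem 4.3 |
| $\mu\le46Kn^{3/2}\tau$ | for even $n\ge4$, there are cases with $\mu_1\ge K\mu>0$ | Theorem 5.2 |
| $\mu\le n^{24a+48}\tau$ | estimating $\mu$ within a factor $n^a$ is NP-hard | Theorem 6.4 |

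## 3. Curvature of the Determinant

When $DF(B)$ is onto, a residual $y$ can be measured by the least perturbation that produces it to first order:
$$|y|_B=\min\{\|H\|:DF(B)H=y\}.$$
In particular, $\mu_1=|F(A)|_A$. The aim is to bound $D^2F(B)$ in this norm. The derivative of the determinant at $P$ is $H\mapsto\operatorname{tr}(H\operatorname{adj}P)$, so the task is to divide the second derivative by the adjugate. Section 3.1 compares the two at each point $z$. Section 3.2 turns a pointwise comparison into a polynomial quotient.

### 3.1. Pointwise Bound

**Lemma 3.1** (Second derivative of the determinant). *If $S$ is an $n\times n$ matrix with $\sigma_{n-1}(S)>0$, then*
$$|D^2\det(S)(E,E')|\le\sqrt{2n}\;\frac{\|\operatorname{adj}S\|}{\sigma_{n-1}(S)}\,\|E\|\,\|E'\|.$$

*Proof.* By unitary invariance, take $S=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Then
$$D^2\det(S)(E,E')=\sum_{i\ne j}\pi_{ij}\,(E_{ii}E'_{jj}-E_{ij}E'_{ji}),\qquad \pi_{ij}=\prod_{k\ne i,j}\sigma_k .$$
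Apply the Cauchy–Schwarz inequality to the diagonal and off-diagonal entries separately, and then to the sum of the two bounds. The modulus is at most $(\sum_{i\ne j}\pi_{ij}^2)^{1/2}\|E\|\|E'\|$. For $i<j$,
$$\pi_{ij}=(\operatorname{adj}S)_{jj}/\sigma_i\le(\operatorname{adj}S)_{jj}/\sigma_{n-1}.$$
Hence $\sum_{i\ne j}\pi_{ij}^2\le2n\|\operatorname{adj}S\|^2/\sigma_{n-1}^2$. ∎

### 3.2. Division by the Adjugate

The next proof finds a smooth quotient and corrects it by solving a $\bar\partial$ equation. This scheme is Hörmander's treatment of the corona problem [11]. Its usual form needs a lower bound on the divisor, and $\|\operatorname{adj}P(z)\|$ can be exponentially small. The correction is therefore made with multiples of $P$ itself, which costs only one factor $1/\sigma_{n-1}$.

**Lemma 3.2** (Division by the adjugate). *Let $n\ge2$, let $P$ have degree at most $d$ with $\gamma_d(P)>0$, and put $G=\operatorname{adj}P$. Suppose a scalar polynomial $r$ satisfies*
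$$|r(z)|\le c\,w(z)\,\|G(z)\|\qquad\text{for all }z\in\mathbb C.\tag{3.1}$$
*Then there is a matrix polynomial $H$ of degree at most $d$ with $\operatorname{tr}(HG)=r$ and*
$$\|H\|\le c\Big(\sqrt{d+1}+n\sqrt{2d}\;\frac{\|P\|_\infty}{\gamma_d(P)}\Big),\qquad \|P\|_\infty=\max_{|z|=1}\|P(z)\|_2 .\tag{3.2}$$
*Every $r$ of degree at most $nd$ satisfies (3.1) for some $c$.*

*Proof.* Every $P(z)$ has rank at least $n-1$. So does the coefficient $P_d$, as is seen by letting $z\to\infty$ in Definition 2.1. Thus $G$ has no zeros and has degree exactly $q=(n-1)d$. This proves the last assertion. The construction of $H$ takes four steps.

(Step 1.) Let $G'_\perp$ be the component of the derivative $G'$ orthogonal to $G$, and put $\kappa=\|G'_\perp\|/\|G\|$. Since $G'-(q/z)G=O(|z|^{q-2})$, it follows that $\kappa=O(|z|^{-2})$ at infinity. Direct differentiation gives $\kappa^2=\tfrac14\Delta\log\|G\|^2$. Green's formula on large circles then gives
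$$\frac1\pi\iint_{\mathbb C}\kappa^2=q.\tag{3.3}$$

(Step 2.) The smooth function $\widehat H=r\,G^*/\|G\|^2$ satisfies $\operatorname{tr}(\widehat HG)=r$ and $\|\widehat H\|\le cw$. Its failure to be holomorphic is
$$W=\bar\partial\widehat H=r\,(G'_\perp)^*/\|G\|^2 .$$
Consequently $\|W\|\le cw\kappa$ and $\operatorname{tr}(WG)=0$.

(Step 3.) There are smooth functions $Y_1,Y_2$ of trace zero with
$$W=PY_1+Y_2P,\qquad \|Y_1\|^2+\|Y_2\|^2\le n\,c^2\kappa^2/\gamma_d(P)^2.\tag{3.4}$$
To see this, fix $z$ and change orthonormal bases so that $P(z)=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. The equation $\operatorname{tr}(WG)=0$ becomes
$$W_{nn}=-\sigma_n\sum_{i<n}W_{ii}/\sigma_i .$$
Set
$$(Y_1)_{ij}=\frac{W_{ij}}{\sigma_i}\ \ (i<n),\qquad (Y_1)_{nn}=-\sum_{i<n}\frac{W_{ii}}{\sigma_i},\qquad (Y_2)_{nj}=\frac{W_{nj}}{\sigma_j}\ \ (j<n),$$
with all other entries zero. These matrices have trace zero and solve the equation. Their squared norms sum to at most $n\|W\|^2/\sigma_{n-1}^2$, which gives the bound in (3.4).

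The same calculation shows that $(Y_1,Y_2)\mapsto PY_1+Y_2P$ maps the pairs of trace zero onto the hyperplane $\{W:\operatorname{tr}(WG)=0\}$. This map has constant rank as $z$ varies, so its pseudoinverse is smooth. The solution of least norm is therefore smooth, and it satisfies the same bound.

(Step 4.) For $i=1,2$, define by integration over $\zeta$
$$U_i(z)=\frac1\pi\iint_{\mathbb C}\frac{Y_i(\zeta)}{z-\zeta}\;+\;\frac1\pi\iint_{|\zeta|>1}\frac{Y_i(\zeta)}{\zeta}.$$
The function $Y_i$ is smooth and $O(|\zeta|^{-2})$, so it lies in $L^{3/2}\cap L^\infty$. Hence both integrals converge absolutely and $U_i$ is bounded. Moreover, $\operatorname{tr}U_i=0$ and $\bar\partial U_i=Y_i$. It follows that
$$H=\widehat H-PU_1-U_2P$$
is entire and $O(|z|^d)$, so it is a polynomial of degree at most $d$. Also,
$$\operatorname{tr}(HG)=r-\det P\,\operatorname{tr}(U_1+U_2)=r .$$

By Parseval's identity, $\|H\|$ is the root mean square of $\|H(z)\|$ on the unit circle. There the constant Fourier coefficient of $U_i$ vanishes, and the others are
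$$\frac1\pi\iint_{|\zeta|<1}Y_i\,\zeta^j\quad(j\ge0),\qquad -\frac1\pi\iint_{|\zeta|>1}Y_i\,\zeta^{-j-1}\quad(j\ge1).$$
These powers of $\zeta$, restricted to their regions of integration, are orthogonal and have norm at most 1 for area measure divided by $\pi$. By Bessel's inequality, (3.3) and (3.4), the mean of $\|U_1\|^2+\|U_2\|^2$ on the circle is at most $n^2d\,c^2/\gamma_d(P)^2$. Together with $\|\widehat H\|\le c\sqrt{d+1}$ on the circle, this proves (3.2). ∎

### 3.3. Proof of the Curvature Bound

**Theorem 3.3** (Curvature bound). *Under Hypothesis 2.2, if $\|B-A\|\le1/\omega$, then $DF(B)$ is onto and*
$$|D^2F(B)(E,E')|_B\le\omega\,\|E\|\,\|E'\|\qquad\text{for all }E,E'.$$

*Proof.* Take $\|E\|=\|E'\|=1$. Reduction modulo $p$ is linear, so it suffices to treat the unreduced determinant. Its derivative will be shown to map onto the polynomials of degree at most $nd$ in the polynomial problem, and of degree less than $n$ in the standard problem.

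(Part 1, polynomial problem.) The derivative is onto by Lemma 3.2. By Lemma 3.1, the second derivative $r$ satisfies (3.1) for $P=B$ with $c=\sqrt{2n}/\gamma_d(B)$. Since $\|B\|_\infty\le\sqrt{d+1}\,\|B\|$ and $\gamma_d(B)\le\|B\|$, inequality (3.2) gives
$$\|H\|\le2\sqrt2\;n^{3/2}(d+1)\,\|B\|/\gamma_d(B)^2 .$$
Here $1/\omega\le\gamma/22$, so $\gamma_d(B)\ge\frac{21}{22}\gamma>0$ and $\|B\|\le\frac{23}{22}\|A\|$. Thus $\|H\|\le\omega$.

(Part 2, standard problem.) The assertion is invariant under scaling, so take $\|A\|_2=1$. Considering $|z|\le2$ and $|z|\ge2$ separately gives $\gamma_1(zI-A)\ge\gamma/\sqrt5$. Since $1/\omega\le\gamma/100$, the pencil $P=zI-B$ satisfies
$$\gamma_1(P)\ge0.43\,\gamma,\qquad \|P\|_\infty\le2.01 .$$

For any $r$ of degree less than $n$, Lemma 3.2 supplies $H=H_0+zH_1$ with $\operatorname{tr}(HG)=r$. The coefficient of $z^n$ shows that $\operatorname{tr}H_1=0$. Because $zG=BG+\chi_BI$,
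$$r=\operatorname{tr}\big((H_0+H_1B)G\big).$$
The right side is the derivative of $\chi_B$ in the direction $-(H_0+H_1B)$. Hence the derivative is onto.

When $r$ is the second derivative, Lemma 3.1 allows $c=\sqrt{2n}/(0.43\gamma)$. Therefore
$$\|H_0+H_1B\|\le1.43\,\|H\|\le1.43\,\frac{\sqrt{2n}}{0.43\,\gamma}\,\sqrt2\,\Big(1+\frac{2.01\,n}{0.43\,\gamma}\Big)\le\frac{40\,n^{3/2}}{\gamma^2}.\qquad∎$$

## 4. Below the Threshold, $\mu\approx\mu_1$

This section uses only Theorem 3.3. The arguments adapt those for affine invariant Newton methods [3] and self-concordant functions [16].

### 4.1. Variation of the Linearized Problem

As in [10, §4], the linearized problem has a dual form, in which $\varphi$ ranges over linear functionals:
$$|y|_B=\max\{|\varphi(y)|:\|\varphi\circ DF(B)\|\le1\}.\tag{4.1}$$

**Lemma 4.1** (Variation of the derivative). *Under Hypothesis 2.2, let $B$ and $B'$ lie within $1/\omega$ of $A$, and put $t=\|B'-B\|$. Then*
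$$|y|_{B'}\le e^{\omega t}\,|y|_B\quad\text{for every }y.\tag{4.2}$$
*If also $\omega t\le1/4$, then for every $\varphi$,*
$$\|\varphi\circ DF(B')-\varphi\circ DF(B)\|\le1.14\,\omega t\,\|\varphi\circ DF(B)\|,\tag{4.3}$$
$$|F(B')-F(B)-DF(B)(B'-B)|_B\le0.55\,\omega t^2.\tag{4.4}$$

*Proof.* Put $\lambda(s)=\varphi\circ DF(B+s(B'-B))$ for $0\le s\le1$. Theorem 3.3 and (4.1) give $\|\lambda'(s)\|\le\omega t\|\lambda(s)\|$. By Gronwall's inequality,
$$\|\lambda(s)-\lambda(0)\|\le(e^{\omega ts}-1)\|\lambda(0)\|.$$
In particular $\|\lambda(1)\|\le e^{\omega t}\|\lambda(0)\|$. Exchanging $B$ and $B'$ and using (4.1) proves (4.2).

The value of $\varphi$ on the remainder in (4.4) is $\int_0^1(\lambda(s)-\lambda(0))(B'-B)\,ds$. Its modulus is at most $\omega^{-1}(e^{\omega t}-1-\omega t)\|\lambda(0)\|$. For $0\le x\le1/4$, one has $e^x-1\le1.14x$ and $e^x-1-x\le0.55x^2$. These give (4.3) and (4.4). ∎

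### 4.2. Distance Between the Solution Sets

The next lemma is a quantitative counterpart of the lemma on colocated level sets in [10, §3.3].

**Lemma 4.2** (Nearby solutions). *Under Hypothesis 2.2, let $E$ solve either of the two equations in (2.1), with $t=\|E\|\le1/(4\omega)$. Then the other equation has a solution within $\omega t^2$ of $E$.*

*Proof.* Put $y=F(A+E)-F(A)-DF(A)E$. By (4.4), $|y|_A\le0.55\,\omega t^2$.

(Part 1.) If $F(A+E)=0$, then $E+DF(A)^+y$ solves the linearized equation, and its distance from $E$ is $|y|_A$.

(Part 2.) If $E$ solves the linearized equation, then $y=F(A+E)$. Consider
$$\dot B(s)=-DF(B(s))^+y,\qquad B(0)=A+E.$$
Along this path $F(B(s))=(1-s)y$. While $\|B(s)-A\|\le1/(2\omega)$, inequality (4.2) bounds the speed by
$$e^{1/2}\cdot0.55\,\omega t^2\le\omega t^2\le1/(16\omega).$$
The path therefore exists for $0\le s\le1$ and stays within $5/(16\omega)$ of $A$. The required solution is $B(1)-A$. ∎

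### 4.3. Proof of Reliability

Repeated linearization starts from $E_0=0$ and takes $E_{j+1}$ to be the solution $H$ of least norm of
$$F(A+E_j)+DF(A+E_j)(H-E_j)=0.\tag{4.5}$$
The first iterate has norm $\mu_1$.

**Theorem 4.3** (Reliability of linearization). *Under Hypothesis 2.2, put $m=\min\{\mu,\mu_1\}$ and suppose $\omega m\le1/5$. Then:*

1. *$|\mu-\mu_1|\le\omega m^2$.*
2. *The minimal perturbation $E_*$ is unique, and $\|E_j-E_*\|\le2^{-j}\mu$. If $A$ and $p$ are real, so is $E_*$.*
3. *If $A$ and $p$ have rational real and imaginary parts, then $E_*$ can be computed with error at most $2^{-b}\mu$ in time polynomial in $b$ and the length of the input.*

*Proof.* (Part 1.) Apply Lemma 4.2 to a minimizer of whichever problem has the value $m$. This gives the inequality, and also $\omega\mu\le6/25<1/4$.

(Part 2.) Let $E_*$ be any minimizer. Suppose $t=\|E_j-E_*\|\le\mu$, as holds for $j=0$. Both $B=A+E_j$ and $B_*=A+E_*$ lie within $1/(2\omega)$ of $A$. Put
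$$y=F(B_*)-F(B)-DF(B)(B_*-B).$$
Then $E_*+DF(B)^+y$ solves (4.5). If $\Pi$ is the orthogonal projector onto $\ker DF(B)$, it follows that
$$E_{j+1}-E_*=-\Pi E_*+DF(B)^+y .$$
By (4.4), the second term has norm at most $0.55\,\omega t^2$.

The Lagrange multiplier rule gives a $\varphi$ with $\langle\,\cdot\,,E_*\rangle=\varphi\circ DF(B_*)$. This functional has norm $\mu$, while $\varphi\circ DF(B)$ vanishes on the range of $\Pi$. Inequality (4.3), based at $B_*$, therefore gives $\|\Pi E_*\|\le1.14\,\omega t\mu$. Altogether,
$$\|E_{j+1}-E_*\|\le1.69\,\omega\mu\,t\le t/2.\tag{4.6}$$
The iterates converge to every minimizer, so there is only one. For real data, its complex conjugate is also a minimizer, so it is real.

(Part 3.) Each step is rational linear algebra of polynomial size. If $\mu_1=0$, then $E_*=0$. Otherwise $\mu_1^2$ is a positive rational number of polynomial length, and $\mu_1/\mu$ lies between $5/6$ and $6/5$.

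Round every iterate to a dyadic grid, with error at most $\delta=2^{-b-3}\mu_1\le2^{-b-2}\mu$. By (4.6), the errors satisfy $t_{j+1}\le t_j/2+\delta$. They stay at most $\mu$, so the rounded iterates have polynomial length. Finally, $t_{b+1}\le2^{-b-1}\mu+2\delta\le2^{-b}\mu$. ∎

The condition $\omega\mu_1\le1/5$ can be tested without knowing $\mu$. For the standard problem, Lemma 4.2 also covers the spectral norm. If both minima in (2.1) use that norm, then $|\mu-\mu_1|\le n\omega m^2$ whenever $n\omega m\le1/4$.

In the polynomial problem, the equation $F(B)=0$ admits $\det B\equiv0$. This does not affect the value of $\mu$ in Theorem 4.3. The determinant is a submersion near $A+E_*$, so the regular solutions are dense among the solutions there.

## 5. Above the Threshold, $\mu_1\gg\mu$

Varah [19] and Demmel [2] compared two separations of a pair of matrices: the least singular value of their Sylvester operator, and their distance from having a common eigenvalue. The first can be far smaller than the second. For two Jordan blocks it is roughly the square, and this known effect is the source of both sharpness results.

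Let $J$ be the nilpotent upper Jordan block of order $\ell\ge2$, so that
$$(uI-J)^{-1}=\sum_{i=0}^{\ell-1}u^{-i-1}J^i,\qquad J^{\ell-1}=e_1e_\ell^T.\tag{5.1}$$

**Lemma 5.1** (Neighboring Jordan blocks). *Let $D=\bigoplus_b(c_bI+J)$, where the least distance between two centers $c_b$ is $\rho\in(0,1]$. Put $g=(\rho/2)^\ell$.*

1. *If $z$ is at distance at least $\rho/2$ from every center, then $\|(zI-D)^{-1}\|_2\le2/g$.*
2. *$g/2\le\gamma(D)\le g$.*
3. *The residue of $u^{-\ell}(u-\rho)^{-\ell}$ at $0$ has modulus at least $\rho/(8\ell g^2)$.*

*Proof.* For $|u|\ge\rho/2$, formula (5.1) gives $\|(uI-J)^{-1}\|_2\le2/g$. This is part 1.

At any $z$, at most one block has $|z-c_b|<\rho/2$. All but one of the singular values of that block of $zI-D$ are at least $1-\rho/2\ge g/2$. Hence $\gamma(D)\ge g/2$. Midway between two closest centers, two blocks of the resolvent have an entry of modulus $1/g$, so $\gamma(D)\le g$.

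The residue has modulus $\binom{2\ell-2}{\ell-1}\rho^{1-2\ell}$, and the binomial coefficient is at least $4^\ell/(8\ell)$. ∎

**Theorem 5.2** (Failure of linearization). *Let $A=J\oplus(I+J)$, of order $n=2\ell$. Then $0<\gamma\le2^{-\ell}$. For every $K\ge1$, there is a real monic $p$ of degree $n$ with*
$$0<\mu\le46\,Kn^{3/2}\gamma^2/\|A\|_2\qquad\text{and}\qquad\mu_1\ge K\mu .$$

*Proof.* The bounds on $\gamma$ come from Lemma 5.1 with $\rho=1$. Put
$$t=32\sqrt2\,K\ell^{3/2}\gamma^2,\qquad p=z^\ell(z-1)^\ell-t^2 .$$
Placing $t$ in the lower left corner of both off-diagonal blocks of $A$ produces the characteristic polynomial $p$. Thus $0<\mu\le\sqrt2\,t$, and the first claim follows from $\|A\|_2\le2$.

The linearized equation is
$$\operatorname{tr}\big(E(zI-A)^{-1}\big)=t^2z^{-\ell}(z-1)^{-\ell}.$$
The residue of the left side at $0$ is the trace of the first diagonal block of $E$, whose modulus is at most $\sqrt\ell\,\|E\|$. By Lemma 5.1,
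$$\mu_1\ge\frac{t^2}{8\ell^{3/2}g^2}\ge\frac{t^2}{32\,\ell^{3/2}\gamma^2}=\sqrt2\,Kt\ge K\mu.\qquad∎$$

## 6. Above the Threshold, NP-Hardness

Assigning eigenvalues by structured perturbations is known to be NP-hard; see Fu [6] on static output feedback. Here the perturbations are unrestricted, and the point is the location of the hard instances. They will lie within a power of $n$ of the range in Theorem 4.3, with $\mu$ far smaller than $\gamma$.

The reduction starts from positive one-in-three satisfiability, which is NP-complete [7, problem LO4]. Given three-element subsets $C\subseteq\{1,\dots,v\}$, called clauses, the problem is to decide whether
$$\text{some } s\in\{0,1\}^v\text{ satisfies }\sum_{j\in C}s_j=1\text{ for every clause }C.\tag{6.1}$$

### 6.1. Construction

An isolated Jordan block will impose a linear equation on the perturbation. A pair of neighboring blocks will impose a quadratic equation. A similarity transformation will make all the equations refer to one matrix of unknowns, $T=(T_{ij})_{i,j=0}^v$.

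Let $f_0,\dots,f_v$ be the standard basis of $\mathbb R^{v+1}$. **Table 2** assigns vectors $y_b,x_b$ to $N$ blocks, where $N$ is $4v$ plus the number of clauses. The blocks $j^+$ and $j^-$ form one *group*, and each single block is a group by itself. The table also defines an $N\times N$ matrix $\Phi$ whose unlisted entries are zero.

**Table 2.** *Blocks for each variable $j$ and each clause $C$.*

| block $b$ | $y_b$ | $x_b$ | entry of $\Phi$ | intended equation |
|---|---|---|---|---|
| $j^+$ | $f_0$ | $f_0$ | | |
| $j^-$ | $f_j$ | $f_j$ | $\Phi_{j^-j^+}=1$ | $T_{0j}(T_{j0}-1)=0$ |
| single for $j$ | $f_0+f_j$ | $f_j-f_0$ | | $T_{0j}-T_{j0}+T_{jj}-T_{00}=0$ |
| single for $j$ | $f_0-f_j$ | $f_0+f_j$ | | $T_{0j}-T_{j0}-T_{jj}+T_{00}=0$ |
| single for $C$ | $f_0$ | $\sum_{j\in C}f_j$ | $\Phi_{bb}=1$ | $\sum_{j\in C}T_{0j}=1$ |

Choose integers $\ell\ge4$ and $K\ge1$, and set
$$n=N\ell,\qquad M=8NK,\qquad \Lambda=10^4\ell^2M^2=(800nK)^2,$$
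$$\rho=1/\Lambda,\qquad g=(\rho/2)^\ell,\qquad \theta=\Lambda^2g^2,\qquad \epsilon=7N\theta/\Lambda^2 .$$
Because $\ell\ge4$,
$$\theta/g\le\Lambda^{-2}/16,\qquad \theta\le\Lambda^{-6}/256.\tag{6.2}$$

Place the groups at $4,8,12,\dots$. Each block has its center $c_b$ at the place of its group, except that $c_{j^-}=c_{j^+}+\rho$. Let $D=\bigoplus_b(c_bI+J)$.

For an $N\times N$ matrix $Z$, write $[Z]=Z\otimes e_\ell e_1^T$. This matrix carries $Z_{bb'}$ in the lower left corner of block $(b,b')$.

Let $Y$ have rows $y_b^T$, and let $X$ have columns $x_b$. The subspaces
$$\mathcal U=\operatorname{range}(Y)\otimes e_\ell,\qquad \mathcal W=\operatorname{range}(X^T)\otimes e_1$$
are orthogonal. The matrices $\Pi_{\mathcal U}E\,\Pi_{\mathcal W}$ are exactly those of the form $[YTX]$. Let $V$ act as $\Lambda^{-1}$ on $\mathcal U$, as $\Lambda$ on $\mathcal W$, and as the identity on their orthogonal complement. Its condition number is $\Lambda^2$.

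In the same orthogonal decomposition, the map $E\mapsto V^{-1}EV$ multiplies one block by $\Lambda^2$ and the other eight by at most $\Lambda$. Thus
$$\|V^{-1}EV-\Lambda^2\,\Pi_{\mathcal U}E\,\Pi_{\mathcal W}\|\le\Lambda\|E\|,\qquad V[YTX]V^{-1}=\Lambda^{-2}[YTX].\tag{6.3}$$

The instance is
$$A=V(D-\theta[\Phi])V^{-1},\qquad p=\chi_D=\prod_b(z-c_b)^\ell .\tag{6.4}$$
The matrix and the prescribed eigenvalues are real and rational.

**Lemma 6.1** (Location of the instance). *For (6.4),*
$$0<\gamma/\|A\|_2\le\Lambda^{2-\ell},\qquad \mu\le\Lambda^{12}\gamma^2/\|A\|_2 .$$

*Proof.* By (6.2), $\|\theta[\Phi]\|\le N\theta\le g/4$. Lemma 5.1 and the condition number of $V$ give
$$g/(4\Lambda^2)\le\gamma\le2\Lambda^2g\le\Lambda^{2-\ell}.$$
Further,
$$4\le(\operatorname{tr}A)/n\le\|A\|_2\le\Lambda^2(4N+3)\le\Lambda^3/16 .$$
The real perturbation $\theta V[\Phi]V^{-1}$ is feasible, so $\mu\le\Lambda^2N\theta\le\Lambda^5g^2$. Combining these inequalities proves both claims. ∎

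### 6.2. From Solutions to Perturbations

**Lemma 6.2** (Small perturbation from a solution). *If (6.1) holds, then some real $E$ has $\chi_{A+E}=p$ and $\|E\|\le\epsilon$.*

*Proof.* Put $T=\sum_js_j(f_0f_j^T+f_jf_0^T)$ and $Z=YTX$. The entries of $Z$ have modulus at most 6, so $\|Z\|\le6N$. Split
$$\theta[Z-\Phi]=E_{\rm in}+E_{\rm out},$$
where $E_{\rm in}$ contains the blocks whose two indices lie in the same group. Each summand has norm at most $7N\theta$.

For a single block, $E_{\rm in}$ vanishes by Table 2. For the pair $j^\pm$, its diagonal blocks vanish, and its off-diagonal corners are $\theta s_j$ and $\theta(s_j-1)$. One of these is zero. Each group of $D+E_{\rm in}$ is therefore block triangular, and $\chi_{D+E_{\rm in}}=p$.

Next solve $SD-DS=E_{\rm out}$, taking $S$ to be zero within the groups. For blocks in different groups, the equation is
$$(c_{b'}-c_b)S_{bb'}+S_{bb'}J-JS_{bb'}=(E_{\rm out})_{bb'} .$$
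Here $|c_{b'}-c_b|\ge3$, and commutation with $J$ has norm at most 2. So there is a real solution with $\|S\|\le7N\theta\le1/2$. Expansion gives
$$(I+S)(D+E_{\rm in})(I+S)^{-1}=D+\theta[Z-\Phi]+Q,$$
where
$$Q=(SE_{\rm in}-E_{\rm in}S-E_{\rm out}S)(I+S)^{-1},\qquad\|Q\|\le6(7N\theta)^2 .$$
With $E=V(\theta[Z]+Q)V^{-1}$, the matrix $A+E$ is similar to $D+E_{\rm in}$. By (6.2) and (6.3),
$$\|E\|\le6N\theta/\Lambda^2+294N^2\Lambda^2\theta^2\le\epsilon.\qquad∎$$

### 6.3. From Perturbations to Solutions

**Lemma 6.3** (Solution from a small perturbation). *If some complex $E$ has $\chi_{A+E}=p$ and $\|E\|\le K\epsilon$, then (6.1) holds.*

*Proof.* Put $\widetilde E=V^{-1}EV-\theta[\Phi]$ and $e=\|\widetilde E\|$. Then $\chi_{D+\widetilde E}=\chi_D$ and $e\le M\theta$. Write the lower left corner of $\widetilde E_{bb'}$ as $\theta\xi_{bb'}$. By (6.3), there is a matrix $T$ such that, for all $b,b'$,
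$$|\xi_{bb'}|\le M,\qquad |\xi_{bb'}-(y_b^TTx_{b'}-\Phi_{bb'})|\le M/\Lambda.\tag{6.5}$$

(Step 1, a trace identity.) Let $R=(zI-D)^{-1}=\bigoplus_bR_b$, where $z$ is at distance at least $\rho/2$ from every center. By Lemma 5.1 and (6.2), $\|\widetilde ER\|\le2e/g\le1/\Lambda$. Since $\det(I-\widetilde ER)=1$, the following sum is a multiple of $2\pi i$. Its modulus is at most $\sqrt n/\Lambda+1/\Lambda^2<2\pi$, so
$$\sum_{k\ge1}\frac1k\operatorname{tr}\big((\widetilde ER)^k\big)=0.\tag{6.6}$$
For $k_0\ge2$, the terms with $k\ge k_0$ have total modulus at most $\|\widetilde ER\|^{k_0}$.

(Step 2, linear equations.) Let $b$ be a single block. On the circle $|z-c_b|=1$, formula (5.1) gives $\|R\|_2\le\ell$. Hence $|\operatorname{tr}(\widetilde ER)|\le\ell^2e^2$ there, by (6.6). The residue of $(z-c_b)^{\ell-1}\operatorname{tr}(\widetilde ER)$ at $c_b$ is $\theta\xi_{bb}$. Therefore
$$|\xi_{bb}|\le\ell^2M^2\theta\le M/\Lambda.\tag{6.7}$$

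(Step 3, quadratic equations.) Let $b=j^+$, $b'=j^-$ and $u=z-c_b$. Apply $\frac1{2\pi i}\oint_{|u|=\rho/2}$ to (6.6). The term $k=1$ contributes $\operatorname{tr}\widetilde E_{bb}$, of modulus at most $\ell e$. The terms $k\ge3$ contribute at most $4\rho e^3/g^3$.

Expand the term $k=2$ by blocks. Products without $R_b$ are holomorphic inside the circle. The product containing $R_b$ twice has only powers $u^{-i}$ with $i\ge2$, so it has no residue. What remains is the integral of
$$\sum_{h\ne b}\operatorname{tr}(\widetilde E_{hb}R_b\widetilde E_{bh}R_h).$$
For $h\ne b'$, one has $\|R_h\|_2\le1$, so these terms contribute at most $\rho e^2/g$ in total. For $h=b'$, formula (5.1) gives
$$\|u^\ell R_b-e_1e_\ell^T\|_2\le\rho,\qquad \|(u-\rho)^\ell R_{b'}-e_1e_\ell^T\|_2\le3\rho .$$
That summand therefore equals
$$u^{-\ell}(u-\rho)^{-\ell}\big(\theta^2\xi_{bb'}\xi_{b'b}+\delta(u)\big),\qquad|\delta(u)|\le5\rho e^2 .$$
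On the circle $|u(u-\rho)|^\ell\ge g^2$, so $\delta$ contributes at most $3\rho^2e^2/g^2$. Part 3 of Lemma 5.1 now yields
$$\frac{\rho\,\theta^2}{8\ell g^2}\,|\xi_{bb'}\xi_{b'b}|\le\ell e+\frac{\rho e^2}{g}+\frac{3\rho^2e^2}{g^2}+\frac{4\rho e^3}{g^3}.$$
Substitute $e\le M\theta$ and $g^2/\theta=\rho^2$, and use $g\le\rho$ and $4M\theta/g\le\rho$. The result is
$$|\xi_{bb'}\xi_{b'b}|\le8\ell\,\big(\ell M\rho+M^2g+3M^2\rho+4M^3\theta/g\big)\le\frac{48\,\ell^2M^2}{\Lambda}<0.005.\tag{6.8}$$

(Step 4, rounding.) By (6.5) and (6.7), each linear equation in Table 2 holds with error at most $2M/\Lambda$. Averaging the two equations for $j$ gives $|T_{0j}-T_{j0}|\le2M/\Lambda$. Put $t_j=\xi_{j^+j^-}$. By (6.5),
$$|t_j-T_{0j}|\le M/\Lambda,\qquad |\xi_{j^-j^+}-(t_j-1)|\le4M/\Lambda .$$
Then (6.8) gives $|t_j(t_j-1)|\le0.005+4M^2/\Lambda\le0.01$. One of the two factors has modulus at least $1/2$, so $t_j$ lies within $0.02$ of some $s_j\in\{0,1\}$. For each clause,
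$$\Big|\sum_{j\in C}s_j-1\Big|\le0.06+5M/\Lambda<1 .$$
The left side is an integer, so it is zero. ∎

### 6.4. Proof of Hardness at the Threshold

To estimate $\mu$ *within a factor $K$* means to return a number between $\mu$ and $K\mu$.

**Theorem 6.4** (Hardness at the threshold). *Fix a positive integer $a$ and a number $\eta>0$. For the standard problem, estimating $\mu$ within a factor $n^a$ is NP-hard. This holds for real rational nonderogatory $A$ with $n$ real rational prescribed eigenvalues, under both of the restrictions*
$$\mu\le n^{24a+48}\,\frac{\gamma^2}{\|A\|_2}\qquad\text{and}\qquad\frac{\mu}{\|A\|_2}\le\Big(\frac{\gamma}{\|A\|_2}\Big)^{2-\eta}.$$
*The perturbations may be taken real or complex.*

*Proof.* Fix an integer $\ell\ge\max\{800,\,2+12/\eta\}$ and take $K=n^a$. The projectors defining $V$ are found by rational linear algebra, so (6.4) and $\epsilon$ are computable in polynomial time.

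Since $n\ge800$, it follows that $\Lambda^{12}=(800nK)^{24}\le n^{24a+48}$. The first part of Lemma 6.1 also gives
$$\Lambda^{12}\le(\gamma/\|A\|_2)^{-12/(\ell-2)}\le(\gamma/\|A\|_2)^{-\eta}.$$
Both restrictions now follow from the second part of that lemma.

If (6.1) holds, then $\mu\le\epsilon$ by Lemma 6.2. Otherwise $\mu>K\epsilon$ by Lemma 6.3. Comparing the estimate with $K\epsilon$ decides (6.1). The perturbations used for the upper bounds are real, and the lower bound covers complex ones. ∎

## 7. Summary in Matrix Notation

Suppose all $n$ eigenvalues of a nonderogatory matrix $A$ are prescribed. Define a vector $\mathbf r$ and a Gram matrix $\Gamma$, indexed from $0$ to $n-1$, by
$$1-\frac{p(z)}{\chi_A(z)}=\sum_{j=0}^{n-1}\frac{\mathbf r_j}{z^{j+1}}+O(z^{-n-1}),\qquad \Gamma_{ij}=\operatorname{tr}\big(A^i(A^j)^*\big).$$

**Lemma 7.1** (Formula for the estimate). *With this notation, $\mu_1^2=\mathbf r^*\Gamma^{-1}\mathbf r$.*

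*Proof.* The linearized equation is $\operatorname{tr}(E(zI-A)^{-1})=1-p/\chi_A$. Both sides have denominator $\chi_A$ and numerators of degree less than $n$. They agree exactly when $\operatorname{tr}(EA^j)=\mathbf r_j$ for $0\le j<n$. These powers of $A$ are linearly independent. The solution of least norm is $\sum_j\mathbf c_j(A^j)^*$ with $\Gamma\mathbf c=\mathbf r$, and its squared norm is $\mathbf c^*\Gamma\mathbf c$. ∎

If this value of $\mu_1$ is at most $\gamma^2/(200n^{3/2}\|A\|_2)$, then it equals the backward error with relative error at most
$$40\,n^{3/2}\|A\|_2\,\mu_1/\gamma^2\le1/5 .$$
The square on $\gamma$ is necessary for linearization by Theorem 5.2. Unless P = NP, it is necessary for every polynomial-time estimate by Theorem 6.4.

The sharpness statements concern the worst case, so particular matrices may have a larger range. The powers of $n$ have not been optimized. Lemma 7.1 is a formula in exact arithmetic, and no claim is made about its stability in floating point.

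## Appendix. Nomenclature and Notation

1. The unmarked **norm** of a matrix is the Frobenius norm, with inner product $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$. Functionals carry the dual norm. The **spectral norm** is $\|\cdot\|_2$.
2. **Singular values** are ordered $\sigma_1\ge\dots\ge\sigma_n$. The **adjugate** satisfies $S\operatorname{adj}S=(\operatorname{adj}S)S=(\det S)I$.
3. A matrix is **derogatory** if some eigenvalue has two independent eigenvectors.
4. The first and second **derivatives** of $F$ are $DF$ and $D^2F$. The **pseudoinverse** of a linear map $L$ is $L^+$. The **orthogonal projector** onto $\mathcal U$ is $\Pi_{\mathcal U}$.
5. For $z=x+iy$, the operator $\bar\partial$ is $\frac12(\partial_x+i\partial_y)$, and $\Delta$ is the Laplacian. **Double integrals** use area measure.
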